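# On the Reduction of Constraint-Preconditioned Conjugate Gradients to the Null Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of a theorem of Bonettini, Ruggiero and Tinti on the preconditioned conjugate gradient (PCG) method for symmetric saddle-point systems. Suppose that the constraints have full row rank, that the leading blocks of the matrix and of the constraint preconditioner are positive definite on the null space of the constraints, and that the starting point is feasible. The theorem says that, in exact arithmetic, the primal iterates are those of PCG on the null-space system. Our proof eliminates the residual from the recurrences, after which one linear map carries the first iteration onto the second. No projection operator and no formula for the inverse of the preconditioner are needed. The same proof covers the reduced Newton system of interior-point methods. We also correct an error estimate that accompanies the theorem.

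**Keywords:** Preconditioned Conjugate Gradient Method, Constraint Preconditioners, Saddle-Point Systems, Null-Space Method.

## 1 Introduction

The subject of this note is the linear system $Mv=k$, preconditioned by $P$, where

$$
M=\begin{pmatrix}H&A^T\\A&0\end{pmatrix},\quad
P=\begin{pmatrix}G&A^T\\A&0\end{pmatrix},\quad
v=\begin{pmatrix}x\\y\end{pmatrix},\quad
k=\begin{pmatrix}c\\b\end{pmatrix}. \tag{1}
$$

Here $H$ and $G$ are real symmetric matrices of order $\bar n$, and $A$ is $\bar m\times\bar n$ with $\bar m<\bar n$. The system expresses the stationarity of $\frac12x^THx-c^Tx$ subject to $Ax=b$. Let the columns of $Z$ be any basis of the null space of $A$, and put

$$
\hat M=Z^THZ,\qquad \hat P=Z^TGZ. \tag{2}
$$

The usual hypothesis is the following.

**(A1)** $A$ has full row rank, and $\hat M$ and $\hat P$ are positive definite.

For the main theorem a weaker one suffices.

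**(A0)** $A$ has full row rank, and $\hat M$ and $\hat P$ are nonsingular.

Under (A0), $M$ is nonsingular. Indeed, $Mv=0$ gives $x=Zu$ and $\hat Mu=0$, hence $x=0$, $A^Ty=0$ and $y=0$. The same argument applies to $P$.

In [2, Theorem 2.2], Bonettini, Ruggiero and Tinti assume (A1), with $G$ positive definite. They show that PCG for the pair $(M,P)$, started at a point with $Ax_0=b$, acts on the null-space coordinates of $x$ as PCG for the pair $(\hat M,\hat P)$. This extends a result of Lukšan and Vlček [9, Theorem 3.5], in which $b=0$, $y_0=0$ and $Z$ is orthonormal. The corresponding projected method is studied in [6], and the convergence of the full iteration in [12]. Equivalences for other Krylov methods are given in [7], and for a nonzero second diagonal block in [3], [4] and [5].

The proofs known to us follow the residuals, and so have to determine how $P^{-1}$ acts on them. We follow the errors instead, which makes that step unnecessary.

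Section 2 proves [2, Theorem 2.2] in full, without using any external result, and compares the proof with the earlier ones. Section 3 treats the reduced Newton system of [2, Theorem 3.2]. That theorem also contains a Euclidean error estimate which is false as printed. We prove corrected estimates, and give a counterexample to the printed one in Section 4. Exact arithmetic is assumed throughout.

## 2 The preconditioned conjugate gradient method

For symmetric nonsingular matrices $M$ and $P$, the method is as follows.

**Algorithm 2.1** *Given $v_0$, put $r_0=k-Mv_0$ and $p_0=g_0=P^{-1}r_0$. For $i=0,1,\dots$, as long as $\nu_i=r_i^Tg_i$ and $\delta_i=p_i^TMp_i$ are nonzero, put*

$$
\begin{aligned}
v_{i+1}&=v_i+(\nu_i/\delta_i)\,p_i, & r_{i+1}&=r_i-(\nu_i/\delta_i)\,Mp_i,\\
g_{i+1}&=P^{-1}r_{i+1}, & p_{i+1}&=g_{i+1}+(\nu_{i+1}/\nu_i)\,p_i .
\end{aligned}
$$

Let $v_*$ be the solution and $e_i=v_*-v_i$ the error. The updates preserve the relation $r_i=Me_i$, and $r_i=Pg_i$ by definition. Hence $\nu_i=g_i^TPg_i$, and the residual can be eliminated:

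$$
Pg_i=Me_i, \tag{3}
$$

$$
p_i=g_i+\frac{g_i^TPg_i}{g_{i-1}^TPg_{i-1}}\,p_{i-1}\qquad(p_0=g_0), \tag{4}
$$

$$
e_{i+1}=e_i-\frac{g_i^TPg_i}{p_i^TMp_i}\,p_i. \tag{5}
$$

Since $P$ is nonsingular, these relations determine the whole iteration from $e_0$.

### 2.1 Reduction to the null space

We return to the matrices (1) and write $v_i=(x_i,y_i)$ and $v_*=(x_*,y_*)$. As in [2], the unique decomposition $x=A^Tx^\nu+Zx^\tau$ defines the normal component $x^\nu$ and the tangential component $x^\tau$ of a vector $x$.

**Theorem 2.1** *Assume (A0). Apply Algorithm 2.1 to (1), with $Ax_0=b$ and $y_0$ arbitrary. Then $x_i=A^Tx_*^\nu+Zx_i^\tau$, and the $x_i^\tau$ are the iterates of PCG, with preconditioner $Z^TGZ$ and starting point $x_0^\tau$, for the system*

$$
Z^THZ\,x^\tau=Z^T(c-HA^Tx_*^\nu). \tag{6}
$$

*The two iterations have the same scalars $\nu_i$ and $\delta_i$, and so stop at the same index.*

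**Proof.** Let $V$ be the null space of $(A\;\;0)$. It consists of the vectors $v=(Zu,y)$, and $v\mapsto\hat v=u$ is a linear map of $V$ onto $\mathbb R^{\bar n-\bar m}$. Since $AZ=0$,

$$
w^TMv=\hat w^T\hat M\hat v,\qquad w^TPv=\hat w^T\hat P\hat v\qquad(v,w\in V). \tag{7}
$$

The row $(A\;\;0)$ is common to $M$ and $P$, so by (3), $e_i\in V$ implies $g_i\in V$. As $e_0\in V$, and (4) and (5) only form linear combinations, all the $e_i$, $g_i$, $p_i$ lie in $V$.

Now (3)–(5) remain true with a hat on every vector and matrix. For (3), multiply by $w^T$, use (7), and let $w$ range over $V$. For (4) and (5), apply $v\mapsto\hat v$ and rewrite the numerators and denominators by (7). Thus the $\hat e_i$ are the errors of PCG for the pair $(\hat M,\hat P)$, with the same $\nu_i$ and $\delta_i$.

Finally, multiplying $Hx_*+A^Ty_*=c$ by $Z^T$ shows that $x_*^\tau$ solves (6). The iterates for (6) are therefore $x_*^\tau-\hat e_i$, while $x_i=x_*-Z\hat e_i=A^Tx_*^\nu+Z(x_*^\tau-\hat e_i)$. □

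To draw the usual consequences we recall the classical properties of PCG [10, Section 5.1]. We write $\|u\|_K=(u^TKu)^{1/2}$, and $\|u\|$ for the Euclidean norm. Let $\hat M$ and $\hat P$ be symmetric positive definite of order $q$, let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme eigenvalues of $\hat P^{-1}\hat M$, and put

$$
\kappa=\frac{\lambda_{\max}}{\lambda_{\min}},\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
$$

Then PCG for $(\hat M,\hat P)$ has $\nu_i>0$ and $\delta_i>0$ until it reaches the solution. This takes at most $q$ steps, and the errors satisfy $\|\hat e_i\|_{\hat M}\le2\rho^i\|\hat e_0\|_{\hat M}$.

**Corollary 2.1** *Assume (A1) and $Ax_0=b$. Then Algorithm 2.1 reaches $x_\ell=x_*$ for some $\ell\le\bar n-\bar m$, with $\nu_i,\delta_i>0$ for $i<\ell$. For $1\le i\le\ell$,*

$$
\begin{aligned}
\|x_i-x_*\|_H&\le2\rho^i\,\|x_0-x_*\|_H,\\
\|x_i-x_*\|_G&\le2\sqrt\kappa\,\rho^i\,\|x_0-x_*\|_G,\\
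\|x_i-x_*\|&\le2\sqrt{\kappa_H}\,\rho^i\,\|x_0-x_*\|,
\end{aligned} \tag{8}
$$

*where $\kappa_H$ is the ratio of the largest to the smallest value of $x^THx$ over the unit vectors with $Ax=0$.*

**Proof.** We have $x_*-x_i=Z\hat e_i$, so $\|x_i-x_*\|_H=\|\hat e_i\|_{\hat M}$. Theorem 2.1 and the classical properties give termination, positivity and the first estimate. The second estimate follows from the first, because $\lambda_{\min}\|x\|_G^2\le\|x\|_H^2\le\lambda_{\max}\|x\|_G^2$ when $Ax=0$. The third follows in the same way from the definition of $\kappa_H$. □

**Remark.** It is known that the multipliers need not converge together with the primal iterates (see [12]). They are recovered at once from (3). When $x_\ell=x_*$, the first block of $e_\ell$ vanishes, so $Me_\ell=Pe_\ell$. Hence $g_\ell=e_\ell$, that is, $v_*=v_\ell+g_\ell$. By (7) and (4) we also have $\nu_\ell=0$, $p_\ell=g_\ell$ and $\delta_\ell=0$, so no further PCG step is defined.

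### 2.2 Comparison with the earlier proofs

The proof in [2] begins with a separate feasibility theorem, obtained from the block formula for $P^{-1}$. It then decomposes the residual along the columns of $A^T$ and of $GZ(Z^TGZ)^{-1}$, and establishes the identity

$$
G^{-1}-G^{-1}A^T(AG^{-1}A^T)^{-1}AG^{-1}=Z(Z^TGZ)^{-1}Z^T. \tag{9}
$$

With these tools it matches the residuals, the two scalars and the directions in turn.

The approach of [6] and [7], as presented and extended in [4], passes through a third algorithm. The null-space method is first rewritten as a projected method by means of the right-hand side of (9). This operator is identified with a solve with $P$. The projected method is then compared step by step with the method on the full system; see [4, Section 2, Lemma 1 and Theorem 2].

Even if the action of $P^{-1}$ is derived more economically, both approaches maintain two correspondences that run in opposite directions. Directions are lifted by $Z$, and residuals are restricted by $Z^T$. In (3)–(5) all vectors belong to one space and are carried by one map. The identity (7) then accounts for the preconditioning step and for both scalars at once. The inverse formula, the projection operator, the decomposition of the residual and the intermediate algorithm all disappear. The only induction left is that linear combinations stay in a subspace.

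The individual ingredients are not new. Conjugate gradient methods are written in terms of the error in [1], and the preconditioner is treated as a scalar product in [8]. That the two PCG scalars do not depend on the multipliers is shown in [2, (27)–(28)]. It is also noted in [13, Section 2], where the form $r^Tg=g^TPg$ appears for a particular constraint preconditioner. Discarding the directions on which a form vanishes is familiar from PCG for semidefinite systems [11, Section 4]. Our contribution is the observation that, once the residual is eliminated, the common block row and (7) prove the whole theorem.

## 3 The reduced form of the Newton system

In interior-point methods the Newton system can be brought to the form $Mv=k$ with $v=(x,y,z)$, $k=(c,d,b)$ and

$$
M=\begin{pmatrix}Q&C^T&B^T\\C&-F&0\\B&0&0\end{pmatrix},\qquad
P=\begin{pmatrix}D&C^T&B^T\\C&-F&0\\B&0&0\end{pmatrix}. \tag{10}
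$$

Here $Q$ and $D$ are symmetric of order $n$, $F$ is symmetric and nonsingular, and $B$ is $n_{eq}\times n$ with $n_{eq}<n$. In this section the columns of $Z$ are a basis of the null space of $B$, we decompose $x=B^Tx^\nu+Zx^\tau$, and we put

$$
N=Q+C^TF^{-1}C,\quad \bar N=D+C^TF^{-1}C,\quad \hat M=Z^TNZ,\quad \hat P=Z^T\bar NZ.
$$

We make the following assumption.

**(A2)** $B$ has full row rank, and $\hat M$ and $\hat P$ are positive definite.

In [2] the matrices $D$ and $F$ are positive diagonal, so the condition on $\hat P$ holds automatically there.

**Theorem 3.1** *Assume (A2). Then the matrices (10) are nonsingular. Apply Algorithm 2.1 with $Bx_0=b$, $Cx_0-Fy_0=d$ and $z_0$ arbitrary. Every iterate satisfies $Bx_i=b$ and $Cx_i-Fy_i=d$, and the $x_i^\tau$ are the iterates of PCG, with preconditioner $Z^T\bar NZ$ and starting point $x_0^\tau$, for the system*

$$
Z^TNZ\,x^\tau=Z^T(c+C^TF^{-1}d-NB^Tx_*^\nu). \tag{11}
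$$

*The algorithm reaches $x_*$ in at most $n-n_{eq}$ steps, and the estimates (8) hold with $N$, $\bar N$, $B$ in place of $H$, $G$, $A$.*

**Proof.** Let $V$ be the null space of the last two block rows, which are common to $M$ and $P$. It consists of the vectors $v=(Zu,F^{-1}CZu,z)$, and we put $\hat v=u$. For such a vector,

$$
Mv=(NZu+B^Tz,\,0,\,0),\qquad Pv=(\bar NZu+B^Tz,\,0,\,0).
$$

Since $BZ=0$, this gives (7). If $Mv=0$, then $v\in V$ and $\hat Mu=0$, so $u=0$, $B^Tz=0$ and $v=0$. Thus $M$ is nonsingular, and likewise $P$.

The starting conditions say that $e_0\in V$. The second and third paragraphs of the proof of Theorem 2.1 now apply, with the last two block rows in place of $(A\;\;0)$. They show that $e_i\in V$, which is the asserted feasibility, and that the $\hat e_i=x_*^\tau-x_i^\tau$ are the errors of PCG for $(\hat M,\hat P)$, with the same scalars.

Eliminating $y_*$ from $Mv_*=k$ gives $Nx_*+B^Tz_*=c+C^TF^{-1}d$. Multiplication by $Z^T$ shows that $x_*^\tau$ solves (11). The last assertions follow as in Corollary 2.1. □

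If there are no equality constraints, one omits $B$ and $z$ and takes $Z=I$. This recovers the equivalence with PCG for the pair $(N,\bar N)$ proved in [3].

## 4 A numerical example

Formulas (29) and (53) of [2] state the Euclidean estimate

$$
\|x_i-x_*\|\le2\sqrt\kappa\left(\frac{1-\sqrt\kappa}{1+\sqrt\kappa}\right)^i\|x_0-x_*\|,
$$

where $\kappa$ is the condition number of $\hat M\hat P^{-1}$. The fraction is negative for $\kappa>1$ and is evidently meant to be $\rho$. The estimate fails even after this change. Take $b=0$, $c=0$, $A=(0\;\;0\;\;1)$ and

$$
H=\begin{pmatrix}18&3&0\\3&2&0\\0&0&1\end{pmatrix},\qquad
G=\begin{pmatrix}9&0&0\\0&1&0\\0&0&1\end{pmatrix},\qquad
Z=\begin{pmatrix}1&0\\0&3\\0&0\end{pmatrix}.
$$

Both $H$ and $G$ are positive definite, $x_*=0$, and

$$
\hat M\hat P^{-1}=\begin{pmatrix}2&1\\1&2\end{pmatrix}.
$$

Hence $\kappa=3$, whether it is defined by eigenvalues or by singular values. From $x_0=(1,0,0)$ and $y_0=0$ we obtain $r_0=-(18,3,0,0)$, $p_0=-(2,3,0,0)$, $\nu_0=45$ and $\delta_0=126$. Therefore $x_1=(2/7,\,-15/14,\,0)$, and

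$$
\|x_1-x_*\|>1>4\sqrt3-6=2\sqrt\kappa\,\rho\,\|x_0-x_*\|.
$$

The choice $Q=H$, $D=G$, $B=A$, $C=(0\;\;0\;\;0)$, $F=1$, $d=0$ gives the same counterexample for (10).

By (8), the constant $2\sqrt\kappa$ is valid in the norm of the preconditioner, while in the Euclidean norm one may use $2\sqrt{\kappa_H}$. The equivalence and finite termination statements of [2, Theorems 2.2 and 3.2] are not affected.
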